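# Minimax and Dimension-Free Rates for Distributionally Robust Bidding in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well a bidder can learn a Kullback–Leibler (KL) robust policy from $T$ logged first-price auctions that reveal only transaction prices. Zhang, Cheng, Feng, and Zhou bound the robust sub-optimality gap by $O(\kappa^{-1}(\varepsilon_0^{-1}+\sqrt d)/\sqrt T)$. Here $\varepsilon_0$ is the coverage of the log, $\kappa$ lower-bounds the probability of zero reward, and $d$ is the pseudo-dimension of the policy class. We give upper and lower bounds that agree up to universal constants, jointly in $T$, $\varepsilon_0$, $\kappa$, $d$, the radius $\rho$ and the confidence level, for all $0\le\kappa\le e^{-\rho}/4$. We also show that $d$ matters only because the output is confined to the class: a one-parameter bidding rule competes with all measurable policies at the rate available when the feature distribution is known. Finally, we remove the coverage assumption at a logarithmic cost, and we find the minimax rate for context-dependent competition under randomized logging.

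## 1 Introduction

Display advertising is now sold mostly through first-price auctions, where a bidder must decide how far to shade her bid. She often makes this decision from old logs. The logs hide the competing bid whenever she won, and the market may have moved since they were collected.

Zhang, Cheng, Feng, and Zhou [1] model this as offline learning of a policy that is robust over a KL ball. They prove $T^{-1/2}$ bounds for a known feature distribution (the *informative* case) and an unknown one (the *uninformative* case). Their analysis needs logged zero bids, a uniformly positive probability of zero reward and, in the second case, finite pseudo-dimension. They give no lower bound and leave context-dependent competition open. We ask what the optimal rates are and which assumptions are needed.

**Main Contributions.** The table shows our results at constant confidence, for $0<\kappa\le e^{-\rho}/4$ and large $T$, in terms of
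$$\chi:=\frac{\rho}{\sqrt\kappa\,\log^2(e+\rho/\kappa)}\le\frac1{\sqrt\kappa}.$$
Every entry in the last column has a matching lower bound (Theorems 5 and 6).

| Setting | Bound in [1] | Minimax rate |
|---|---|---|
| Informative (Theorem 1) | $\frac1{\kappa\varepsilon_0\sqrt T}$ | $\frac{1+\chi}{\sqrt{\varepsilon_0T}}$ |
| Uninformative, pseudo-dimension $d$ (Theorem 2) | $\frac1{\kappa\varepsilon_0\sqrt T}+\frac1\kappa\sqrt{\frac dT}$ | $\frac{1+\chi}{\sqrt{\varepsilon_0T}}+\big(1+\chi\sqrt{\log\frac1\kappa}\big)\sqrt{\frac dT}$ |
| Uninformative, all policies (Theorem 3) | no rate | $\frac{1+\chi}{\sqrt{\varepsilon_0T}}$ |
| Dependent competition, randomized log (Theorem 6) | open | $\big(1+\chi\sqrt{\log\frac1\kappa}\big)\sqrt{\frac d{\varepsilon_0T}}$ |

The theorems hold for every $T$, allow $\kappa=0$, and impose the zero-reward condition only on an optimal policy. Theorem 4 gives a further guarantee with no assumption on coverage, zero-reward mass or dimension.

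**Related work.** *Robust bidding and policy learning.* The closest work is [1], whose model we adopt. Qu et al. [2] derive KL-robust shading formulas. Si et al. [3] obtain $T^{-1/2}$ rates for KL-robust contextual bandits when reward densities or probabilities are bounded below.

*Sample complexity over KL balls.* Li [4] shows that, without such conditions, evaluating one robust expectation takes exponentially many samples in the inverse accuracy. This is the logarithmic rate that appears here at $\kappa=0$. Li's proof restricts the dual domain and truncates likelihood ratios, and our capped dual is a variant of that idea. The factor $\rho/\sqrt\kappa$ has a counterpart in the lower bounds of Wang et al. [5] for finite Markov decision processes, where every positive transition probability is bounded below. We control a single atom, treat infinite policy classes, and lose no logarithms.

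*Learning theory and auctions.* Hanneke, Larsen, and Zhivotovskiy [6] show that proper classifiers pay an extra square root of a logarithm. Our factor $\sqrt{\log(1/\kappa)}$ is the same phenomenon. Fu and Lin [7] use monotonicity to learn nominal utilities in non-truthful auctions. Theorem 4 uses the dominated empirical distributions of Guo, Huang, and Zhang [8] and the one-sided feedback structure exploited in [9]. A similar form of pessimism is used for censored demand in [10].

## 2 Model and Dual Reformulation

### 2.1 Model Setup

Contexts $x_t\in\mathcal X$ and highest competing bids $m_t\in[0,1]$ are i.i.d. from $J=Q\times P$. For $t\le T$, the log records $x_t$, the bid $b_t=\pi_0(x_t)$ and the price $y_t=\max\{b_t,m_t\}$. The value function $v:\mathcal X\to[0,1]$ is known. Let $G$ be the CDF of $P$ and $H^{\pi_0}$ the CDF of $b_t$.

**Policies and Rewards.** Let $\Pi_{\rm all}$ consist of all measurable $\pi$ with $0\le\pi\le v$. Put
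$$r_\pi(x,m)=(v(x)-\pi(x))\mathbf 1_{\pi(x)\ge m},\qquad \kappa_\pi=\mathbb P_J(r_\pi=0).$$

**Distributionally Robust Objective.** For a class $\Pi\subseteq\Pi_{\rm all}$, define
$$V(\pi)=\inf_{D_{\rm KL}(J'\|J)\le\rho}\mathbb E_{J'}r_\pi,\qquad R_{\rm DRO}(\hat\pi)=\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi).$$
A learner is *proper* if its output always lies in $\Pi$.

**Assumption 1.** *$H^{\pi_0}(0)\ge\varepsilon_0$ for a known $\varepsilon_0>0$.*

**Assumption 2.** *For a given $\kappa\in[0,1]$, restricting $\Pi$ to policies with $\kappa_\pi\ge\kappa$ does not change $\sup_\Pi V$.*

Assumption 2 is vacuous when $\kappa=0$. Its *uniform version*, used in [1], requires $\kappa_\pi\ge\kappa$ for every $\pi\in\Pi$.

**Conventions.** The constant $C$ and those hidden in $\lesssim$ and $\asymp$ are universal. We fix $\delta\in(0,1/8]$ and write
$$\ell=\log(1/\delta),\qquad a=\frac{\ell}{\varepsilon_0T}.$$
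We take $\rho>0$. The case $\rho=0$ follows by using radius $T^{-2}$, which changes each value by at most $1/T$ by Pinsker's inequality. Empirical processes indexed by $\Pi$ are assumed to satisfy the usual measurability conditions. If a maximum is not attained, a $1/T$-approximate maximizer is used, and this error is absorbed in our bounds.

**The Rate Function.** Let $\Psi(p)=p+\rho/\log(e+\rho/p)$, with $\Psi(0)=0$, and define
$$\omega_\kappa(\eta)=\Psi(\kappa+\sqrt{\kappa\eta}+\eta)-\Psi(\kappa),\qquad \lambda_\kappa(s)=s\log\Big(e+\frac1{\kappa+s}\Big).$$
By Lemma 4 in Appendix A,
$$\omega_\kappa(\eta)\asymp(\sqrt\kappa+\chi)\sqrt\eta\quad\text{for }\eta\le\kappa,\qquad\quad \omega_0(\eta)=\eta+\frac\rho{\log(e+\rho/\eta)}.$$
The first relation turns our theorems into the table above.

### 2.2 Strong Duality with a Cap

For a reward CDF $F$ on $[0,1]$, set
$$V(F)=\sup_{\alpha>0}\{-\alpha\log\mathbb E_Fe^{-r/\alpha}-\alpha\rho\}.$$
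KL duality [11; 1, Lemma 1] states that $V(\pi)=V(F_\pi)$, where $F_\pi$ is the CDF of $r_\pi$ under $J$. The expression in braces is the maximum over $\tau$ of the standard two-variable dual
$$D_F(\alpha,\tau)=\tau-\alpha\rho-\alpha\,\mathbb E_F[w(r)-1],\qquad w(u)=e^{(\tau-u)/\alpha}.$$

For $p>0$, let $\Lambda(p)\ge2$ solve $\Lambda e^\Lambda=2e^2+2\rho/p$, and put $\Lambda(0)=\infty$. For a scale $k>0$, the *capped value* is
$$V_k(F)=\sup\{D_F(\alpha,\tau):\alpha>0,\ 0\le\tau\le\alpha\Lambda(k)\}.\tag{1}$$
Let $f(z)=z\log z-z+1$. A pair feasible in (1) is *admissible for $F$* if $\tau\le1$ and $\mathbb E_Ff(w(r))\le\rho$.

**Lemma 1** (Capped Dual).

*(a) $0\le V_k(F)\le V(F)$. If $V_k(F)>0$, the supremum in (1) is attained and every maximizer is admissible for $F$.*

*(b) If $F(0)\ge\kappa$, then $V(F)-V_k(F)\lesssim(\Psi(k)-\Psi(\kappa))_+$.*

### 2.3 Generic Sub-optimality Bound

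The robust value is most sensitive to errors in small probabilities, so we give those errors more weight. For $p,q\in[0,1]$, let
$$\Delta_k(p,q)=\frac{|p-q|}{(1+\min\{p,q\}/k)^{2/3}}.$$
Call $p$ and $q$ *$(\epsilon,\gamma)$-close* if $|p-q|\le\epsilon$ and $\Delta_k(p,q)\le\gamma$. The denominator is concave in $(p,q)$, so closeness is preserved under averaging. Define
$$\mathsf d_k(F,F')=\int_0^1\Big[e^2|F(u)-F'(u)|+3e^{\Lambda(k)(1-u/6)}\Delta_k(F(u),F'(u))\Big]du.$$

**Lemma 2** (Stability). *If $(\alpha,\tau)$ is admissible for $F$, then $|D_F(\alpha,\tau)-D_{F'}(\alpha,\tau)|\le\mathsf d_k(F,F')$. Consequently,*
$$|V_k(F)-V_k(F')|\le\mathsf d_k(F,F').$$
*If $F(u)$ and $F'(u)$ are $(\epsilon,\gamma)$-close for all $u$, then $\mathsf d_k(F,F')\lesssim\epsilon+\gamma\Psi'(k)$.*

Suppose $\hat\pi$ maximizes $V_k(\hat F_\pi)$ over $\Pi$, for some estimates $\hat F_\pi$. Then Lemma 1 and Assumption 2 give
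$$R_{\rm DRO}(\hat\pi)\le C(\Psi(k)-\Psi(\kappa))_++2\sup_{\pi\in\Pi}|V_k(\hat F_\pi)-V_k(F_\pi)|.\tag{2}$$
Below, $V_k(\pi;Q',P')$ denotes the capped value of $r_\pi$ under $Q'\times P'$.

## 3 The Informative Case

### 3.1 Estimating $G$ from Zero Bids

When $b_t=0$, the price equals $m_t$. Let $\hat P$ be the empirical law of the prices in those rounds, or the point mass at $1$ if there are none. Its error in estimating a losing probability shrinks with that probability, which is what Lemma 2 requires.

### 3.2 Learning Rule

> **Algorithm 1** (Informative-Case Capped Bidding). Given $k$, compute $\hat P$ and return a maximizer $\hat\pi_T$ of $V_k(\pi;Q,\hat P)$ over $\Pi$.

### 3.3 Sub-optimality Bound

**Theorem 1** (Informative-Case Bound). *Let $\Pi$ be arbitrary and let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 with $k=\kappa+a$ satisfies*
$$R_{\rm DRO}(\hat\pi_T)\lesssim\sqrt a+\omega_\kappa(a).$$

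*Proof Sketch.* The estimated and true losing probabilities are $(C\sqrt a,C\sqrt{ak})$-close at every bid. Averaging over contexts transfers this to every reward CDF, and Lemma 2 and (2) apply. Appendix B contains the proof.

## 4 The Uninformative Case

Now $Q$ is unknown. Let $Q_T$ be the empirical context law. Let $\nu$ and $\nu_T$ be the laws of $v(x)$ under $Q$ and $Q_T$.

### 4.1 Learning within a Prescribed Class

> **Algorithm 2** (Uninformative-Case Capped Bidding). Given $k$, compute $\hat P$ and return a maximizer $\hat\pi_T$ of $V_k(\pi;Q_T,\hat P)$ over $\Pi$.

**Theorem 2** (Uninformative-Case Bound). *Let Assumptions 1 and 2 hold, and let $\operatorname{Pdim}(\Pi)\le d$ with $d\ge1$. Put $\eta=a+\lambda_\kappa(d/T)$. With probability at least $1-\delta$, Algorithm 2 with $k=\kappa+\eta$ satisfies*
$$R_{\rm DRO}(\hat\pi_T)\lesssim\sqrt{a+d/T}+\omega_\kappa(\eta).$$

*Proof Sketch.* For each fixed level $u$, the events $\{r_\pi\le u\}$ form a VC class. We bound the moments of their weighted deviations and then integrate over $u$. See Appendix C.1.

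**Remark 1.** Under the uniform version of Assumption 2, the learner need not know $\kappa$. Theorems 1 and 2 remain true when $k$ is computed as if $\kappa$ were zero (Appendix C.2).

### 4.2 Learning without a Dimension Bound

For fixed $\alpha$, the dual is the problem of a bidder with exponential utility, and it can be solved separately at each value. Given a finitely supported competing-bid law $P'$ with CDF $G'$, define
$$\beta_\alpha(v)\in\arg\max_{0\le b\le v}G'(b)\big(1-e^{-(v-b)/\alpha}\big).$$
It suffices to compare $0$ and the atoms of $P'$ in $[0,v]$, and we take the smallest maximizer among them. The certainty equivalent of this bid is
$$\mathrm{ce}_\alpha(v)=-\alpha\log\Big[1-G'(\beta_\alpha(v))\big(1-e^{-(v-\beta_\alpha(v))/\alpha}\big)\Big]\in[0,1].$$
For a value law $\nu'$, let $F_\alpha^{\nu'}$ be the CDF of $\mathrm{ce}_\alpha(v)$ under $\nu'$, and set
$$W_k(\nu')=\sup\{D_{F_\alpha^{\nu'}}(\alpha,\tau):\alpha>0,\ 0\le\tau\le\alpha\Lambda(k)\}.$$

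**Lemma 3** (One-Parameter Reduction). *Suppose $\nu[0,s]$ and $\nu'[0,s]$ are $(\epsilon,\gamma)$-close for all $s$. Put $E=C(\epsilon+\gamma\Psi'(k))$.*

*(a) $W_k(\nu)=\sup_{\pi\in\Pi_{\rm all}}V_k(\pi;Q,P')$.*

*(b) $|W_k(\nu)-W_k(\nu')|\le E$.*

*(c) If $W_k(\nu')>0$, it is attained, and every maximizer $(\alpha,\tau)$ satisfies $V_k(\beta_\alpha\circ v;Q,P')\ge W_k(\nu')-E$.*

> **Algorithm 3** (Dimension-Free Bidding). Given $k$, take $P'=\hat P$. Find $(\hat\alpha,\hat\tau)$ attaining $W_k(\nu_T)$ and return $\hat\pi_T=\beta_{\hat\alpha}\circ v$. If $W_k(\nu_T)=0$, return the zero bid.

**Theorem 3** (Dimension-Free Bound). *Let $\Pi$ be arbitrary and let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 3 with $k=\kappa+a$ satisfies*
$$R_{\rm DRO}(\hat\pi_T)\lesssim\sqrt a+\omega_\kappa(a).$$

This learner is proper for $\Pi=\Pi_{\rm all}$ and may be improper for smaller classes.

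*Proof Sketch.* The function $\mathrm{ce}_\alpha$ is nondecreasing in $v$ for every $\alpha$ and $\hat P$. Hence $Q$ enters only through the probabilities of value intervals. See Appendix C.4.

### 4.3 Learning without Coverage

A round with $b_t\le b$ reveals whether the bid $b$ would have lost. Let $n(b)$ be the number of such rounds, and let $\hat q(b)$ be the fraction of them with $y_t>b$. Put $\ell_T=8\log(9T/\delta)$. For $b,s\in[0,1]$, define pessimistic laws by
$$\tilde P(m>b)=1\wedge\min_{b'\le b}\Big(\sqrt{\hat q(b')}+\sqrt{\ell_T/n(b')}\Big)^2,\qquad \tilde\nu[0,s]=1\wedge\Big(\sqrt{\nu_T[0,s]}+\sqrt{\ell_T/T}\Big)^2.$$
Terms with $n(b')=0$ are infinite. Any remaining mass of $\tilde P$ is placed at $2$, where it beats every bid.

> **Algorithm 4** (Pessimistic Bidding). Take $P'=\tilde P$. Let $\hat\alpha$ maximize $-\alpha\log\mathbb E_{\tilde\nu}e^{-\mathrm{ce}_\alpha(v)/\alpha}-\alpha\rho$ over $\alpha>0$, and return $\hat\pi_T=\beta_{\hat\alpha}\circ v$.

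**Theorem 4** (Bound without Assumptions 1 and 2). *With probability at least $1-\delta$, Algorithm 4 satisfies, simultaneously for all $\pi\in\Pi_{\rm all}$,*
$$V(\pi)-V(\hat\pi_T)\lesssim\sqrt{\eta_\pi}+\omega_{\kappa_\pi}(\eta_\pi),\qquad\eta_\pi:=\mathbb E_Q\min\Big\{1,\frac{\ell_T}{T\,H^{\pi_0}(\pi(x))}\Big\}.$$

The proof is in Appendix C.5. Under Assumption 1, this recovers Theorem 3 with $\ell_T$ in place of $\ell$, without knowledge of $\varepsilon_0$ or $\kappa$.

For an example where Assumption 1 fails, let $v(x)$ be uniform on $[0,1]$ and $\pi_0=0.8v$. For fixed $\delta$ and $\theta>0$, every policy $\pi\ge\theta v$ still has $\eta_\pi=O(\log^2T/T)$.

## 5 Lower Bounds and Dependent Competition

### 5.1 Minimax Lower Bounds

Let $\mathrm{kl}$ denote binary relative entropy, and put
$$U(p)=\max\{q\in[0,1]:\mathrm{kl}(q\|p)\le\rho\},\qquad B=1-U(\kappa).$$
A reward equal to $0$ with probability $p$ and to $c\ge0$ otherwise has robust value $c(1-U(p))$. Since $r_\pi\le\mathbf 1_{r_\pi>0}$, every learner has gap at most $B$ under Assumption 2. In particular, the problem is trivial for $\kappa\ge e^{-\rho}$, where $B=0$.

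**Theorem 5** (Lower Bounds). *Let $0\le\kappa\le e^{-\rho}/4$. Each statement below holds on a family of instances satisfying Assumption 1 and the uniform version of Assumption 2.*

*(a) Even with $Q$ known, every learner, proper or not, has on some instance*
$$R_{\rm DRO}\gtrsim\min\{B,\ \sqrt a+\omega_\kappa(a)\}$$
*with probability greater than $\delta$. One may take $|\Pi|=2$ or $\Pi=\Pi_{\rm all}$.*

*(b) Even with $P$ known and $\pi_0\equiv0$, there is a class of pseudo-dimension at most $d$ for which every proper learner has on some instance*
$$R_{\rm DRO}\gtrsim\min\{B,\ \sqrt{d/T}+\omega_\kappa(\lambda_\kappa(d/T))\}$$
*with probability greater than $\delta$.*

The function $\omega_\kappa$ is concave and vanishes at zero, so it is subadditive. Thus, after taking the minimum with $B$, Theorems 1 and 3 are minimax optimal among all learners. Theorem 2 is minimax optimal among proper learners, in the worst case over classes of pseudo-dimension at most $d$.

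### 5.2 Context-Dependent Competition

Now let $J$ be any joint law of $(x,m)$. Competition in one context then says nothing about another, so we require coverage in each context.

**Assumption 3.** *The logged bid is randomized, independently across rounds and independently of $m_t$ given $x_t$. It equals zero with a known probability $\varepsilon(x_t)\ge\varepsilon_0$.*

**Theorem 6** (Dependent Competition). *Let Assumptions 2 and 3 hold, let $\operatorname{Pdim}(\Pi)\le d$ with $d\ge1$, and put $n=\varepsilon_0T$. There is a proper learner that, with probability at least $1-\delta$, satisfies*
$$R_{\rm DRO}\lesssim\min\Big\{B,\ \sqrt{a+d/n}+\omega_\kappa\big(a+\lambda_\kappa(d/n)\big)\Big\}.$$
*For $\kappa\le e^{-\rho}/4$, this rate is minimax optimal among proper learners.*

The sample costs of coverage and of dimension therefore add under independence and multiply without it. Appendix D proves both theorems.

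## 6 Conclusion

We have found the minimax gap for KL-robust bidding from censored logs. When the bidder may use any policy, not knowing the feature distribution costs only a constant factor. Two points remain unresolved. Our lower bounds do not cover the window $e^{-\rho}/4<\kappa<e^{-\rho}$ next to the trivial regime. We also do not know whether adapting to unknown coverage and zero-reward mass requires the $\log T$ in Theorem 4.

## A Proofs in Section 2

### A.1 Properties of the Rate Function

**Lemma 4.** *Write $z=\rho/p$.*

*(i) $\Psi$ is concave, $\Psi'\ge1$, and $p^2\Psi'(p)$ is nondecreasing. Moreover,*
$$\Psi'(p)\asymp1+\frac z{\log^2(e+z)}\asymp\frac{e+z}{\log^2(e+z)}\asymp\frac{e^{\Lambda(p)}}{\Lambda(p)}.$$

*(ii) $(\rho/\Lambda)'(p)\lesssim\Psi'(p)$.*

*(iii) Fix $c_0\in(0,1]$ and suppose that*
$$\max\{\eta,c_0\kappa\}\le k\le\kappa+\sqrt{\kappa\eta}+\eta.\tag{3}$$
*Then $\Psi'(k)\sqrt{\eta k}+(\Psi(k)-\Psi(\kappa))_+\le C(c_0)\,\omega_\kappa(\eta)$.*

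*Proof.* (i) With $L=\log(e+z)$, differentiation gives
$$\Psi'(p)=1+\frac{z^2}{(e+z)L^2}.$$
The derivative of the logarithm of the fraction with respect to $\log z$ is $2-(1-e^{1-L})(1+2/L)$. This is nonnegative for $L\ge2$, and also for $1\le L\le2$ because $3(1-e^{-1})<2$. So $\Psi$ is concave.

Next, $p^2\Psi'(p)=p^2+\rho^2/((e+z)L^2)$ increases with $p$. The first two equivalences follow by treating $z\le1$ and $z\ge1$ separately. The last follows from $\Lambda\asymp L$ and $e^\Lambda/\Lambda=2(e^2+z)/\Lambda^2$.

(ii) Implicit differentiation gives $(\rho/\Lambda)'=2z^2/(\Lambda^2(1+\Lambda)e^\Lambda)\le z/\Lambda^2$.

(iii) Put $h=\sqrt{\kappa\eta}+\eta$. By (3), $\sqrt{\eta k}\le h$ and $k\le\kappa+h\le3k/c_0$. Part (i) then gives
$$\Psi'(k)\sqrt{\eta k}\le(3/c_0)^2\,h\,\Psi'(\kappa+h)\le(3/c_0)^2\omega_\kappa(\eta).$$
The other term is at most $\omega_\kappa(\eta)$ by monotonicity. □

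We will also use the elementary bound
$$f(z)\ge\tfrac12z\log z\qquad(z\ge e^2).\tag{4}$$
It implies that $z\le e^{\Lambda(p)}$ whenever $pf(z)\le\rho$.

### A.2 Proof of Lemma 1

(a) Put $s=\tau/\alpha\in[0,\Lambda(k)]$, so that
$$D_F=\alpha\big(s+1-\rho-e^s\,\mathbb E_Fe^{-r/\alpha}\big).$$
As $\alpha\downarrow0$, this tends to zero uniformly in $s$. Also $D_F\le1-\alpha\rho$, because $w-1\ge\log w$. Hence $V_k\ge0$, and a positive supremum is attained.

For fixed $\alpha$, $D_F$ is strictly concave in $s$. Its unconstrained maximizer is $s_\alpha=-\log\mathbb E_Fe^{-r/\alpha}\in[0,1/\alpha]$, with value $\alpha(s_\alpha-\rho)$. Thus $V_k\le V$, and $V_k\uparrow V$ as $k\downarrow0$.

A maximizer in (1) has $s=\min\{s_\alpha,\Lambda(k)\}$, so $\tau\le1$ and $\mathbb E_Fw\le1$. The derivative in $\alpha$ at fixed $s$ vanishes there. Since $r/\alpha=s-\log w$, this condition reads
$$s+1-\rho-\mathbb E_Fw-\mathbb E_F[w(s-\log w)]=0.$$
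Equivalently, $\mathbb E_Ff(w)=\rho-s(1-\mathbb E_Fw)\le\rho$.

(b) We may assume $V(F)>0$. Take $k'<k$ with $V_{k'}(F)>0$, a maximizer $(\alpha,\tau)$ for $V_{k'}(F)$, and $s=\tau/\alpha$. Admissibility gives $\kappa f(e^s)\le\rho$, so $s\le\Lambda(\kappa)$ by (4).

If $s\le\Lambda(k)$, the pair is feasible for $V_k$. Otherwise, increase $\alpha$ to $\alpha'=\tau/\Lambda(k)$. For each real $u$, the quantity $\alpha(e^{u/\alpha}-1)$ is nonincreasing in $\alpha$. So $D_F$ decreases by at most
$$\rho(\alpha'-\alpha)=\rho\tau\Big(\frac1{\Lambda(k)}-\frac1s\Big)\le\frac\rho{\Lambda(k)}-\frac\rho{\Lambda(\kappa)}.$$
Apply Lemma 4(ii) and let $k'\downarrow0$. □

### A.3 Proof of Lemma 2

Write $\Lambda=\Lambda(k)$ and $\bar w=e^\Lambda$. Integration by parts gives
$$D_F(\alpha,\tau)-D_{F'}(\alpha,\tau)=\int_0^1w(u)\,(F'(u)-F(u))\,du.$$
The first term of $\mathsf d_k$ covers the set where $w(u)\le e^2$.

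Now fix $u$ with $w=w(u)>e^2$. Since $\tau\le1$, we have $\log w\le(1-u)\tau/\alpha\le(1-u)\Lambda$. Admissibility gives $F(u)f(w)\le\rho$. Using (4) and $2\rho/k\le\bar w\Lambda$, we obtain
$$1+\frac{F(u)}k\le\frac{2\bar w\Lambda}{w\log w}\le4\Big(\frac{\bar w}w\Big)^{5/4}.$$
The last step uses $\Lambda/\log w\le1+\frac12\log(\bar w/w)\le2(\bar w/w)^{1/4}$. Therefore
$$w\,(1+F(u)/k)^{2/3}\le3\bar w^{5/6}w^{1/6}\le3e^{\Lambda(1-u/6)},$$
and the second term of $\mathsf d_k$ covers this $u$. This proves the first claim.

For the second claim, suppose $V_k(F)>V_k(F')\ge0$ and apply the first claim at a maximizer for $F$. The other case is symmetric. The third claim follows from
$$\int_0^1e^{\Lambda(1-u/6)}du\le6e^\Lambda/\Lambda\lesssim\Psi'(k).\tag{5}$$
□

## B Proofs in Section 3

### B.1 Auxiliary Lemmas

Let $\mu_n$ be the empirical law of $n$ i.i.d. draws from $\mu$. For a class $\mathscr G$ of $[0,1]$-valued functions, put
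$$S_p=\sup\{|\mu_ng-\mu g|:g\in\mathscr G,\ \mu g\le p\},$$
with $\sup\emptyset=0$. These functions have variance at most $p$. By Bousquet's inequality [12], for each $s>0$,
$$S_p\le2\mathbb ES_p+\sqrt{2ps/n}+4s/(3n)$$
with probability at least $1-e^{-s}$. Integrating the tail gives the $L^q$ bound
$$\|S_p\|_q\lesssim\mathbb ES_p+\sqrt{pq/n}+q/n\qquad(q\ge1).\tag{6}$$

We use two estimates of $\mathbb ES_p$.

**Half-lines.** For indicators of half-lines of one orientation,
$$\mathbb ES_p\le4\sqrt{p/n}.\tag{7}$$
Indeed, the half-lines of mass at most $p$ are nested, and their union has mass at most $p$. After symmetrization, the process is a simple random walk over the sample points in this union. Doob's $L^2$ inequality and Jensen's inequality give (7).

**VC classes.** For indicators of a class of VC dimension at most $D$, with $D\ge1$,
$$\mathbb ES_p\lesssim\sqrt{\frac{pD\log(e+1/p)}n}+\frac{D\log(e+1/p)}n.\tag{8}$$
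This is [13, Corollary 5.1] with envelope $1$, combined with Haussler's covering bound [14].

The next lemma is a peeling argument in the style of [15].

**Lemma 5** (Weighted Deviations). *Suppose $\ell/n\lesssim\eta\le k$ and $\mathbb ES_p\lesssim\sqrt{p\eta}$ for all $p\ge k$. Then*
$$\Big\|\sup_{g\in\mathscr G}\Delta_k(\mu_ng,\mu g)\Big\|_\ell\lesssim\sqrt{\eta k}.$$

*Proof.* Define
$$Y=\sup_g\frac{|\mu_ng-\mu g|}{\sqrt{\eta k}\,(1+\mu g/k)^{2/3}}.$$
Group the functions by the least $j\ge0$ with $\mu g\le2^jk$. By (6),
$$\|Y\|_{3\ell}\le\sum_{j\ge0}2^{-2(j-1)/3}\frac{\|S_{2^jk}\|_{3\ell}}{\sqrt{\eta k}}\lesssim\sum_{j\ge0}2^{-j/6}\lesssim1.$$
Fix $g$, and put $X=1+\mu g/k$ and $X'=1+\mu_ng/k$. Since $\eta\le k$, we have $X\le X'+YX^{2/3}$. Hence $X\le\max\{2X',8Y^3\}$, and so $X\le(2+8Y^3)\min\{X,X'\}$. It follows that $\Delta_k(\mu_ng,\mu g)\lesssim\sqrt{\eta k}\,(1+Y^3)$, which proves the claim. □

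By Markov's inequality, a nonnegative variable exceeds $e^2$ times its $L^\ell$ norm with probability at most $\delta^2\le\delta/8$. Each proof that uses this fact discards at most eight events of probability at most $\delta^2$.

### B.2 Proof of Theorem 1

We may assume $a\le1/16$, since the gap is at most one. By the Chernoff bound, there are at least $\varepsilon_0T/2$ zero bids, except with probability $e^{-\varepsilon_0T/8}\le\delta^2$. Given the contexts, the prices in those rounds are i.i.d. from $P$.

Fix any $k\ge\eta\ge a$. By (6), (7) and Lemma 5, outside two further events, $\hat P(m>b)$ and $P(m>b)$ are $(C\sqrt a,C\sqrt{\eta k})$-close for every $b$.

Given $x$, the probability of $\{r_\pi\le u\}$ is one if $v(x)-\pi(x)\le u$. Otherwise it is the probability of $\{m>\pi(x)\}$. Averaging over $x$ preserves closeness. Lemma 2 therefore gives, simultaneously for all context laws $Q'$ and all $\pi\in\Pi_{\rm all}$,
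$$|V_k(\pi;Q',\hat P)-V_k(\pi;Q',P)|\lesssim\sqrt a+\Psi'(k)\sqrt{\eta k}.\tag{9}$$
Take $Q'=Q$ and $\eta=a$, and apply (2) and Lemma 4(iii). This proves the bound for every $k$ satisfying (3), with a constant depending only on $c_0$. The choice $k=\kappa+a$ satisfies (3) with $c_0=1$. □

## C Proofs in Section 4

### C.1 Proof of Theorem 2

We may assume $a\le1/16$ and $d\le T$. Let $k$ satisfy (3), so that $k\gtrsim\kappa+d/T$.

Fix $u\in[0,1]$. We follow [1, Appendix C.2] for the VC bound and the Jensen step. The event $\{r_\pi>u\}$ equals $\{m\le\pi(x)<v(x)-u\}$, which involves two threshold comparisons of $\pi(x)$. By Sauer's lemma, these events produce at most $(10e)^d<2^{5d}$ patterns on $5d$ points. So the sets $\{r_\pi\le u\}$, $\pi\in\Pi$, have VC dimension at most $5d$.

Let $\mathscr G_u$ consist of the functions $x\mapsto P(r_\pi(x,m)\le u)$. Its empirical process is the conditional expectation, given the contexts, of the empirical process of those sets. By Jensen's inequality, (8) holds for $\mathscr G_u$ with $D=5d$ and $n=T$. For $p\ge k$ we have $(d/T)\log(e+1/p)\lesssim\eta\le p$, so Lemma 5 applies. Together with (6), this gives
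$$\Big\|\sup_{\mathscr G_u}|Q_Tg-Qg|\Big\|_\ell\lesssim\sqrt{\frac{d+\ell}T},\qquad\Big\|\sup_{\mathscr G_u}\Delta_k(Q_Tg,Qg)\Big\|_\ell\lesssim\sqrt{\eta k}.\tag{10}$$
Lemma 2, Minkowski's integral inequality and (5) now yield
$$\Big\|\sup_{\pi\in\Pi}|V_k(\pi;Q_T,P)-V_k(\pi;Q,P)|\Big\|_\ell\lesssim\sqrt{\frac{d+\ell}T}+\Psi'(k)\sqrt{\eta k}.\tag{11}$$
Apply Markov's inequality and add (9) with $Q'=Q_T$. The theorem follows from (2) and Lemma 4(iii). □

### C.2 Proof of Remark 1

Let $k_0$ be the scale computed with $\kappa=0$. Let $\eta$ be as in Theorem 2, or $\eta=a$ for Theorem 1. We have
$$0\le\lambda_0(s)-\lambda_\kappa(s)\le s\log(1+\kappa/s)\le\sqrt{\kappa s},$$
so $\eta\le k_0\le\eta+\sqrt{\kappa\eta}$. Let $c_0\le1/4$ be a small universal constant. If $k_0\ge c_0\kappa$, then (3) holds and the preceding proofs apply.

Otherwise $\eta<c_0\kappa$. Apply those proofs with $k=\kappa/4$, for which their constants do not depend on $c_0$. Also apply Markov's inequality to the second bound in (10) at $u=0$. Each of the replacements $Q\to Q_T$ and $P\to\hat P$ then changes a zero-reward probability $p\ge k$ by at most
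$$C\sqrt{\eta/k}\,(k+p)\le p/2,$$
provided $c_0$ is small enough. So every policy in $\Pi$ has estimated zero-reward probability at least $\kappa/4$. By Lemma 1(b), its estimated capped values at scales $k_0$ and $\kappa/4$ coincide. The output at scale $k_0$ is therefore also a valid output at scale $\kappa/4$. □

### C.3 Proof of Lemma 3

For fixed $(\alpha,\tau)$, the dual objective decreases in $\mathbb Ee^{-r_\pi/\alpha}$. The policy $\beta_\alpha\circ v$ minimizes this expectation in every context, with conditional value $e^{-\mathrm{ce}_\alpha(v)/\alpha}$. Exchanging the suprema over $\pi$ and $(\alpha,\tau)$ proves (a). The same argument shows that $W_k\ge0$ for every value law.

Suppose $W_k(\nu')>0$. The function $\mathrm{ce}_\alpha(v)$ is continuous in $\alpha$, so the compactness argument of Lemma 1 gives a maximizer $(\alpha,\tau)$.

Let $F$ be the reward CDF of the fixed rule $\beta_\alpha$ under $\nu'\times P'$. The function $D_F$ is everywhere at most the objective defining $W_k(\nu')$, with equality at $(\alpha,\tau)$. So this pair also maximizes $D_F$, and it is admissible for $F$. Since $f$ is convex, Jensen's inequality conditional on $v$ shows that it is admissible for $F_\alpha^{\nu'}$.

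Raising $v$ enlarges the set of feasible bids and does not lower the reward of any of them. Thus $\mathrm{ce}_\alpha$ is nondecreasing, and its sublevel sets have the form $[0,s]$ or $[0,s)$. Closeness passes to limits, so $F_\alpha^\nu$ and $F_\alpha^{\nu'}$ are pointwise $(\epsilon,\gamma)$-close. Lemma 2 gives
$$D_{F_\alpha^\nu}(\alpha,\tau)\ge W_k(\nu')-E.$$
The left side is at most $V_k(\beta_\alpha\circ v;Q,P')\le W_k(\nu)$. This proves (c) and one direction of (b), which is trivial if $W_k(\nu')=0$. Exchanging $\nu$ and $\nu'$ gives the other direction. □

### C.4 Proof of Theorem 3

Assume $a\le1/16$ and work on the event (9) with $\eta=a$. By (6), (7) and Lemma 5, outside two further events, $\nu_T[0,s]$ and $\nu[0,s]$ are $(C\sqrt a,C\sqrt{ak})$-close for all $s$. Lemma 3 is deterministic, so it applies with $P'=\hat P$.

Let $E=C(\sqrt a+\omega_\kappa(a))$. By (9), Lemma 3 and Lemma 4(iii), every $\pi\in\Pi_{\rm all}$ satisfies
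$$\begin{aligned}V(\hat\pi_T)&\ge V_k(\hat\pi_T;Q,\hat P)-E\ \ge\ W_k(\nu_T)-2E\\&\ge W_k(\nu)-3E\ \ge\ V_k(\pi;Q,P)-4E.\end{aligned}$$
The second inequality is trivial when $W_k(\nu_T)=0$. If $\kappa_\pi\ge\kappa$, Lemma 1(b) gives $V_k(\pi;Q,P)\ge V(\pi)-E$. Assumption 2 completes the proof. □

### C.5 Proof of Theorem 4

If $\ell_T>T$, then $\eta_\pi=1$ and the claim is trivial. So assume $\ell_T\le T$, which gives $\ell_T/T\le\eta_\pi$ for every $\pi$.

**Confidence bounds.** Consider the half-lines $A$ of one orientation. The relative VC inequalities [16, Theorem 5.1] imply
$$\sup_A\big|\sqrt{\mu_n(A)}-\sqrt{\mu(A)}\big|\le\sqrt{\ell_T/n}$$
except with probability $8(2n+1)e^{-\ell_T/4}$.

Apply this to the values and to the logged bids. Then condition on the contexts, sort the rounds by bid with ties broken by index, and apply it to the competing bids in each of the $T$ initial segments. The total failure probability is at most $8(T+2)(2T+1)e^{-\ell_T/4}\le\delta$.

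On the remaining event, $n(b)\ge TH^{\pi_0}(b)/4$ whenever $TH^{\pi_0}(b)\ge4\ell_T$. Consequently, for all $b,s\in[0,1]$,
$$0\le\sqrt{\tilde P(m>b)}-\sqrt{P(m>b)}\le4\sqrt{1\wedge\frac{\ell_T}{TH^{\pi_0}(b)}},\tag{12}$$
$$0\le\sqrt{\tilde\nu[0,s]}-\sqrt{\nu[0,s]}\le2\sqrt{\ell_T/T}.\tag{13}$$

**Pessimism.** By (12), every bid wins at least as often under $P$ as under $\tilde P$. By (13), values are stochastically larger under $\nu$ than under $\tilde\nu$. Since $\mathrm{ce}_{\hat\alpha}$ is nondecreasing,
$$\mathbb E_Je^{-r_{\hat\pi_T}/\hat\alpha}\le\mathbb E_{\nu}e^{-\mathrm{ce}_{\hat\alpha}(v)/\hat\alpha}\le\mathbb E_{\tilde\nu}e^{-\mathrm{ce}_{\hat\alpha}(v)/\hat\alpha}.$$
Algorithm 4 maximizes the uncapped dual, so $V(\hat\pi_T)\ge W_k(\tilde\nu)-1/T$ for every $k>0$.

**Comparison with $\pi$.** Put $\eta=\eta_\pi$ and $k=\kappa_\pi+\eta$. Let $\tilde F_\pi$ be the reward CDF under $Q\times\tilde P$. By (12) and the triangle inequality in $L^2(Q)$,
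$$\Big|\sqrt{\tilde F_\pi(u)}-\sqrt{F_\pi(u)}\Big|\le4\sqrt\eta\qquad\text{for all }u.$$
If $|\sqrt p-\sqrt q|\le4\sqrt\eta$, then $|p-q|\le8\sqrt\eta$ and $|p-q|\le8\sqrt{\eta\min\{p,q\}}+16\eta$. So $p$ and $q$ are $(8\sqrt\eta,24\sqrt{\eta k})$-close. This applies to the reward CDFs and, by (13), to the value CDFs.

With $E=C(\sqrt\eta+\omega_{\kappa_\pi}(\eta))$, Lemmas 3, 2 and 1(b), together with Lemma 4(iii), give in turn
$$W_k(\tilde\nu)\ge V_k(\pi;Q,\tilde P)-E\ge V_k(\pi;Q,P)-2E\ge V(\pi)-3E.$$
□

## D Proofs in Section 5

### D.1 Auxiliary Lemmas

**Lemma 6.** *$U'(p)\lesssim\Psi'(p)$ for $0<p<e^{-\rho}$, and $U'(p)\gtrsim\Psi'(p)$ for $0<p\le\frac34e^{-\rho}$.*

*Proof.* Put $q=U(p)$, $z=q/p$ and $z'=(1-q)/(1-p)$. Differentiating $\mathrm{kl}(q\|p)=\rho$ gives
$$U'(p)=\frac{z-z'}{\log(z/z')}.$$
This is the logarithmic mean of $z$ and $z'$, which increases in both arguments. We have $z'\le1$ and $pf(z)\le\rho$. So (4) gives $U'(p)\le e^{\Lambda(p)}/\Lambda(p)\lesssim\Psi'(p)$.

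Now let $p\le\frac34e^{-\rho}$. Then
$$q\log z+(1-q)\log(1-q)\le\rho\le\log(z/q)-\log(4/3),$$
and hence
$$\log\frac43\le(1-q)\log z+\log\frac1q+(1-q)\log\frac1{1-q}.$$
If $1-q\le1/50$, the last two terms sum to less than $0.1$, so $(1-q)\log z\ge0.18$. In all cases, therefore, $z'\ge1-q\ge1/(50z)$. This gives $U'(p)\ge z/(4\log(ez))$.

Finally, $\rho/p\le z\log z$. The function $s/\log^2s$ is increasing on $[e,\infty)$ up to a factor $4/e$. Applying this to $e+\rho/p\le ez\log(ez)$ and using Lemma 4(i), we get $\Psi'(p)\lesssim z/\log(ez)$. □

### D.2 Proof of Theorem 5

Fix $p\in[\kappa,e^{-\rho}/4]$. In part (a), put $t=a$ and $\eta_p=a$. In part (b), put $t=d/T$ and $\eta_p=\lambda_p(t)$. For a small universal $c_1\le1/16$, define
$$h=c_1\min\{\sqrt{p\eta_p}+\eta_p,\ e^{-\rho}\},\qquad\Gamma(p)=\Psi(p+h/c_1)-\Psi(p).$$
Treating $p\ge\eta_p$ and $p<\eta_p$ separately gives
$$h^2/(p+h)\le2c_1\eta_p.\tag{14}$$
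We first prove lower bounds of order $\Gamma(p)$, and then choose $p$. Throughout, $v\equiv1$.

**Construction for (a).** Let $\mathcal X=\{0,1\}$, $Q(x=0)=\varepsilon_0$ and $\pi_0(x)=x$. Put
$$g=U(2p+h)-U(2p),\qquad M=1-U(2p)-g/2.$$
Choose $\xi\in(0,1)$ with $(1-\xi)(1-U(p))=M$. On the points $(0,\xi,1)$, consider the competing-bid laws
$$P_0=(1-2p,\ p,\ p),\qquad P_1=(1-2p-h,\ p+h,\ p).$$
Every policy earns zero when $m=1$, so $\kappa_\pi\ge p\ge\kappa$. Let $\Pi$ be any class containing the constant bids $0$ and $\xi$.

Write $V^0$ and $V^1$ for the two robust values. The bid $0$ has $V^0=M+g/2$ and $V^1=M-g/2$. The bid $\xi$ has $V^0=V^1=M$. Every other constant bid is dominated by one of these two, so $V^0+V^1\le2M$ for all constant bids.

The same inequality holds for every policy. Indeed, its reward law is a mixture of those of two constant bids, and $V(F)=\sup_{\alpha,\tau}D_F(\alpha,\tau)$ is convex in $F$. Hence the two gaps of any output sum to at least $g/2$.

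Rounds with $x=1$ carry no information. Bound KL by the chi-square divergence, and use (14) and $1-2p-h\ge p+h$. The KL divergence between the two laws of the log is then at most
$$\varepsilon_0T\Big(\frac{h^2}{p+h}+\frac{h^2}{1-2p-h}\Big)\le4c_1\ell\le\frac\ell4.$$
By the Bretagnolle–Huber inequality [17, Lemma 2.6], the two probabilities of a gap of at least $g/4$ sum to at least $\frac12e^{-\ell/4}>2\delta$. Lemmas 6 and 4(i) give
$$g\gtrsim\int_0^h\Psi'(2p+2s)\,ds\ge\tfrac14[\Psi(p+h)-\Psi(p)]\ge\tfrac{c_1}4\Gamma(p).$$

**Construction for (b).** Let $K=\lfloor3/(4(p+h))\rfloor\ge2$. With $s=p+t$, we have $p+h\le2s\log(e+1/s)$. Thus $K\ge s^{-1/2}$ when $s$ is below a universal constant, and in all cases
$$\log(e+1/s)\le C\log K,\tag{15}$$
with $C$ independent of $c_1$.

Contexts are triples $(i,j,\zeta)$, with $(i,j)$ uniform on $[d]\times[K]$. In instance $\sigma\in[K]^d$,
$$\zeta\mid(i,j)\sim\mathrm{Bernoulli}\big(K(p+h\mathbf 1_{j\ne\sigma_i})\big).$$
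Set $\xi=\frac12[U(p+h/8)-U(p)]$, $m\equiv\xi$ and $\pi_0\equiv0$. For $\theta\in[K]^d$, the policy $\pi_\theta$ bids $0$ if $j=\theta_i$ and $\zeta=1$, and bids $\xi$ otherwise. No policy bids zero at two contexts with the same $i$, so the pseudo-dimension is at most $d$.

Let $\mathrm{err}(\theta)$ be the fraction of indices with $\theta_i\ne\sigma_i$. Then $\kappa_{\pi_\theta}=p+h\,\mathrm{err}(\theta)\ge\kappa$, and all nonzero rewards lie in $[1-\xi,1]$. So $\mathrm{err}(\theta)\ge1/8$ forces a gap of at least
$$(1-\xi)(1-U(p))-(1-U(p+h/8))\ge\xi\gtrsim\Gamma(p).$$
The last step uses Lemma 6 and the concavity of $\Psi$.

Draw $\sigma$ uniformly, and let $\pi_{\hat\theta}$ be the learner's output. Fix $i$ and the other coordinates of $\sigma$. Compare the true law with the reference law in which all $K$ cells of row $i$ have parameter $K(p+h)\le3/4$. By the chi-square bound, (14) and (15), the KL divergence of the log from this reference is at most
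$$\frac{4Th^2}{d(p+h)}\le8c_1\log(e+1/s)\le\frac16\log K\tag{16}$$
for small enough $c_1$.

Under the reference law, the learner guesses $\sigma_i$ with probability $1/K$. Also $\mathrm{kl}(3/4\|1/K)>\frac16\log K$. For $K=2$ this is a direct calculation, and for $K\ge3$ it follows from $\mathrm{kl}(3/4\|1/K)\ge\frac34\log K-0.57$. By data processing, the true success probability is at most $3/4$.

Thus $\mathbb E\,\mathrm{err}(\hat\theta)\ge1/4$. It follows that for some $\sigma$, we have $\mathrm{err}(\hat\theta)\ge1/8$ with probability at least $1/7>\delta$.

**Choice of $p$.** The function $U$ is continuous and $U(e^{-\rho})=1$. So Lemma 6 gives $B\lesssim\Psi(e^{-\rho})-\Psi(\kappa)$, and hence
$$\Gamma(\kappa)\gtrsim\min\{B,\ \omega_\kappa(\eta_\kappa)\}.$$
If $\rho>1$, Lemma 4(i) gives $\Psi'(p)\gtrsim p^{-1/2}$ for all $p>0$. Integrating gives $\omega_\kappa(\eta_\kappa)\gtrsim\sqrt{\eta_\kappa}\ge\sqrt t$, so $p=\kappa$ suffices.

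If $\rho\le1$, then $\Psi'\ge1$ gives $\Gamma(e^{-\rho}/4)\gtrsim\min\{1,\sqrt t\}$. We take whichever of $p=\kappa$ and $p=e^{-\rho}/4$ has the larger $\Gamma(p)$. □

### D.3 Proof of Theorem 6

**Upper bound.** We may assume $a\le1/16$ and $d\le n$. Keep each zero-bid round independently with probability $\varepsilon_0/\varepsilon(x_t)$. Given $(x_t,m_t)$, a round is then kept with probability exactly $\varepsilon_0$. So, given their number, the kept pairs are fully observed i.i.d. draws from $J$. There are at least $n/2$ of them, except with probability $\delta^2$.

Let $\hat F_\pi$ be the empirical reward CDF on these pairs. Put $\eta=a+\lambda_\kappa(d/n)$ and $k=\kappa+\eta$, and maximize $V_k(\hat F_\pi)$ over $\Pi$.

Lemmas 1 and 2 concern only reward laws, so (2) holds for any $J$. Apply (8) and Lemma 5 directly to the sets $\{r_\pi\le u\}$. As in (10)–(11), this gives
$$\Big\|\sup_{\pi\in\Pi}|V_k(\hat F_\pi)-V_k(F_\pi)|\Big\|_\ell\lesssim\sqrt{\frac{d+\ell}n}+\Psi'(k)\sqrt{\eta k},$$
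conditionally on the number of kept pairs. Markov's inequality, (2) and Lemma 4(iii) complete the bound.

**Lower bound.** Let the baseline bid $0$ with probability $\varepsilon_0$ and $1$ otherwise. Construction (a), with a single context, gives the terms involving $a$.

In construction (b), take $t=d/n$, context $x=(i,j)$ and competing bid $m=\xi\zeta$. Let $\pi_\theta$ bid $0$ when $j=\theta_i$ and $\xi$ otherwise. The pseudo-dimension bound and the zero-reward probabilities are unchanged, and nonzero rewards still lie in $[1-\xi,1]$. Only zero-bid rounds carry information, so (16) holds with $n$ in place of $T$. The rest of that proof applies as written. Subadditivity of $\omega_\kappa$ combines the two bounds. □
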